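# The Price of Negative Values in Linear-Parametric Maximization with Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximation set for a linear-parametric optimization problem contains an approximate solution for every parameter vector. Nemesch, Ruzika, Thielen and Wittmann recently showed how to compute such sets for arbitrary polyhedral parameter sets, provided that the number $p$ of parameters is constant and no solution ever has a negative value. We ask what can be achieved for maximization when both conditions are dropped.

Let $p$ be part of the input, and suppose that no solution loses more than $\kappa$ times what an optimal solution gains. With polynomially many calls to a solver for the non-parametric problem, the best possible approximation ratio is of order $\min\{\sqrt{p/(1-\kappa)},\,p\}$ for $\kappa<1$ and of order $\kappa p$ for $\kappa\ge1$. The upper and lower bounds agree up to a constant factor if $\kappa\le 1-p^{-\theta}$ for a fixed $\theta<1$, and up to a factor $O(\log p)$ in general. The algorithms are deterministic, run in polynomial time, and work for every polyhedral parameter set and with approximate solvers. Without negative values, they achieve the ratio $1+\varepsilon\sqrt p$ for every fixed $\varepsilon>0$.

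## 1 Introduction

When the coefficients of an objective function are uncertain, it is useful to prepare a short list of solutions that contains a good one for every outcome. Often there are many uncertain quantities, such as one price per product. Moreover, a plan that is profitable at some prices may make a loss at others. This article studies how these two features limit the quality of the list.

**Definition 1.** An instance $\Pi=(\Lambda,X,f)$ of a *(linear-)parametric maximization problem* consists of a parameter set $\Lambda=\{\lambda\in\mathbb R^p:Q\lambda\ge d\}$ with $Q\in\mathbb Q^{m\times p}$ and $d\in\mathbb Q^m$, a set $X$ of solutions, and a map $f\colon X\to\mathbb R^{p+1}$. We write
$$F_\lambda(x)=\sum_{i=1}^p\lambda_if_i(x)+f_{p+1}(x),\qquad F^*(\lambda)=\max_{x\in X}F_\lambda(x).$$
A finite set $S\subseteq X$ is an *approximation set with ratio* $\gamma$ if $\gamma\max_{x\in S}F_\lambda(x)\ge F^*(\lambda)$ for all $\lambda\in\Lambda$.

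Nemesch et al. [16] compute approximation sets whose ratio is arbitrarily close to that of a given solver for the non-parametric problem. They assume that $p$ is constant and that $F_\lambda(x)\ge0$ for all $x$ and $\lambda$, and they support each assumption with a counterexample. For variable $p$, they give a minimization problem whose approximation sets are all exponentially large [16, Example 1]. For $p=2$, they give a maximization problem with the same property in which only $F^*(\lambda)\ge0$ holds [16, Section 6].

The first example says nothing about maximization. In the second, solutions make losses at parameter vectors where the optimum is zero or tiny. This suggests measuring how far non-negativity fails.

**Definition 2.** For $\kappa\ge0$, an instance has *loss ratio at most* $\kappa$ if
$$F_\lambda(x)\ge-\kappa F^*(\lambda)\qquad\text{for all }x\in X,\ \lambda\in\Lambda .$$

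This implies $F^*\ge0$. The case $\kappa=0$ is the assumption of [16]. The case $\kappa=1$ includes all problems with $f(X)=-f(X)$. Our question is the following: *if $p$ is part of the input, which ratio can be achieved in polynomial time, as a function of $p$ and $\kappa$?*

The general methods for parametric approximation [12, 16] aim at ratios close to that of the solver and are exponential in $p$. The same holds for the related convex Pareto sets [8], regret-minimizing sets [1] and portfolios [11]. For large $p$, the closest results come from convex geometry. Barvinok [5, 6] applies John's theorem to tensor powers and shows that a symmetric convex body in $\mathbb R^p$ is approximated within $\varepsilon\sqrt p$ by a polytope with polynomially many vertices. This is an existence result and does not find the vertices from an optimization oracle. With such an oracle, barycentric spanners give a factor $O(p)$ for symmetric bodies [2]; see [13] for approximate oracles. Xiong and Freund [21] show how ellipsoidal rounding improves as a body becomes more symmetric. In our problem, the symmetric case $\kappa=1$ is harder than the one-sided case $\kappa=0$.

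Factors of $\sqrt p$ up to logarithms are known algorithmically for related problems on the non-negative orthant. Goemans et al. [9] approximate polymatroids by axis-parallel ellipsoids, and Badanidiyuru et al. [3] sketch subadditive set functions using demand queries. These methods depend on the coordinate structure of the orthant. A general parameter set can be reduced to orthants by triangulation [16, Remark 1], but already a cube needs exponentially many simplices.

## 2 Our Contribution

Let $R=\min\{1/(1-\kappa),\,p\}$ for $\kappa<1$ and $R=p$ for $\kappa\ge1$. Define
$$\Gamma(p,\kappa)=\max\{1,\kappa\}\sqrt{pR}=\begin{cases}\min\bigl\{\sqrt{p/(1-\kappa)},\ p\bigr\}&\text{if }\kappa<1,\\ \kappa p&\text{if }\kappa\ge1.\end{cases}$$

Given an $\alpha$-approximate solver, we compute an approximation set with ratio $4\Gamma(p,\kappa)/\alpha$ in deterministic polynomial time (Corollary 10). The main part of this result is the algorithm for $\kappa<1$ in Section 4. For $\kappa=0$, it achieves the ratio $(1+\varepsilon\sqrt p)/\alpha$ for every fixed $\varepsilon>0$. To our knowledge, no polynomial-time algorithm with ratio $o(p)$ was known for general polyhedral parameter sets, even for $\kappa=0$. Section 5 treats $\kappa\ge1$ by adapting barycentric spanners.

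In Section 6, we show that a randomized algorithm with $N$ calls to an exact solver cannot beat
$$\Omega\!\left(\Gamma(p,\kappa)\,\frac{\log(2p/R)}{\log N}\right),$$
even for $\Lambda=\mathbb R^p_{\ge0}$. For polynomial $N$, this matches the upper bound up to a constant when $\kappa\le1-p^{-\theta}$ with fixed $\theta<1$. For larger $\kappa$, a gap of $O(\log p)$ remains.

Small sets with ratio $O(\sqrt p)$ exist for every $\kappa\le1$ (Proposition 2). The deterioration from $\sqrt p$ to almost $p$ as $\kappa$ approaches $1$ is therefore a limit on what can be found. In contrast, the counterexamples in [16] have no small approximation sets at all.

## 3 Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm, and $|z|$ for the vector of absolute values of $z$. We use two standard facts about a polyhedron in $\mathbb R^n$ described by rational inequalities of encoding length at most $\varphi$ each, however many there are.

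* It has a $\mathcal V$-representation in which every generator has encoding length at most $4n^2\varphi$ [18, Theorem 10.2].
* Given $n$, $\varphi$ and a separation oracle, the ellipsoid method finds a point in it or declares it empty, in deterministic oracle-polynomial time [10, Theorem 6.4.1].

### 3.1 Assumptions

We use the model of [16], without the restrictions on $p$ and on the signs.

**Assumption 1.**

(a) The map $f$ is polynomial-time computable. The set $X_{\rm pol}\subseteq X$ of solutions within a given polynomial bound on the encoding length contains an optimal solution for every $\lambda\in\Lambda$.

(b) The set $\Lambda$ is $p$-dimensional and $Q$ has no zero row.

(c) The loss ratio is at most a given rational number $\kappa$.

(d) For a given rational $\alpha\in(0,1]$, an oracle $\mathsf{Alg}_\alpha$ returns, on input $\lambda\in\Lambda\cap\mathbb Q^p$, some $x\in X_{\rm pol}$ with $F_\lambda(x)\ge\alpha F^*(\lambda)$.

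Let $L$ be a known bound on the encoding lengths of $\Pi$, $\alpha$, $\kappa$, and of $x$ and $f(x)$ for $x\in X_{\rm pol}$. *Polynomial* means polynomial in $L$, with degree independent of $p$. An oracle call counts as one step, and all our queries have polynomial length. Table 1 summarizes the results in this model.

| Loss ratio | Small sets exist | Polynomial time | Oracle lower bound |
|---|---|---|---|
| $\kappa=0$ | $O(\sqrt p)$ | $1+\varepsilon\sqrt p$ | $\Omega(\sqrt p)$ |
| $\kappa\le1-p^{-\theta}$ | $O(\sqrt p)$ | $O(\sqrt{p/(1-\kappa)})$ | $\Omega(\sqrt{p/(1-\kappa)})$ |
| $\kappa\le1-1/p$ | $O(\sqrt p)$ | $O(\sqrt{p/(1-\kappa)})$ | $\Omega(\sqrt{p/(1-\kappa)}/\log p)$ |
| $\kappa\ge1-1/p$ | $O(\kappa\sqrt p)$ | $O(\kappa p)$ | $\Omega(\kappa p/\log p)$ |

*Table 1: Ratios for $\alpha=1$. The lower bounds are for $p^{O(1)}$ calls. Their constants depend on this exponent and on $\theta<1$.*

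### 3.2 Polyhedral Characterization

As in [16, Section 5], we pass to the homogenization
$$W=\{(\lambda,\xi):Q\lambda\ge\xi d,\ \xi\ge0\}=\{w\in\mathbb R^{p+1}:Aw\ge0\},$$
where $A$ has $m+1$ rows. Its dual cone is $W^*=\{A^{\mathsf T}u:u\ge0\}$. Let $Y=f(X_{\rm pol})$, which is finite. For non-empty $S\subseteq X_{\rm pol}$, put
$$h(w)=\max_{y\in Y}w^{\mathsf T}y,\qquad h_S(w)=\max_{x\in S}w^{\mathsf T}f(x).$$
The positive multiples of the vectors $(\lambda,1)$ with $\lambda\in\Lambda$ are dense in $W$. Hence $S$ has ratio $\gamma$ if and only if $h\le\gamma h_S$ on $W$. Likewise,
$$h(w)\ge0\quad\text{and}\quad-\kappa h(w)\le w^{\mathsf T}y\le h(w)\qquad(w\in W,\ y\in\operatorname{conv}Y).\tag{1}$$
For $t\ge0$, the separation theorem gives
$$w^{\mathsf T}z\le t\,h_S(w)\ \text{ for all }w\in W\iff z\in t\operatorname{conv}f(S)-W^*.\tag{2}$$

For every rational $w\in W$, one oracle call yields an $x$ with $w^{\mathsf T}f(x)\ge\alpha h(w)$; compare [16, Proposition 10]. To see this, fix $\lambda^0\in\Lambda$ of polynomial length and put $w^0=(\lambda^0,1)$. Call the oracle at the $\lambda$ for which $(\lambda,1)$ is proportional to $w+\epsilon w^0$. For all $y\in Y$, the answer satisfies $(w+\epsilon w^0)^{\mathsf T}(f(x)-\alpha y)\ge0$. The number $w^{\mathsf T}(f(x)-\alpha y)$ has encoding length polynomial in $L$ and the length of $w$. It is therefore non-negative if $\epsilon>0$ is exponentially small. From now on, we call the oracle directly on $W$.

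For $\kappa=0$, every image lies in $W^*$. For $\kappa<1$, every image is a difference of two moderately sized elements of $W^*$.

**Lemma 1.** *Let $\kappa<1$ and $\rho=\frac{1+\kappa}{1-\kappa}$. Every $y\in Y$ can be written as $y=y^+-y^-$ with $y^\pm\in W^*$ and $w^{\mathsf T}(y^++y^-)\le\rho h(w)$ for all $w\in W$.*

*Proof.* By (1) and (2), for every $y'\in\operatorname{conv}Y$ there is a $y''\in\operatorname{conv}Y$ with $y'+\kappa y''\in W^*$. Starting from $y^0=y$, we obtain points $y^j\in\operatorname{conv}Y$ with $z^j=y^j+\kappa y^{j+1}\in W^*$. Telescoping gives $y=\sum_{j\ge0}(-\kappa)^jz^j$. Let $y^+$ and $y^-$ be the sums of $\kappa^jz^j$ over even and odd $j$, respectively. Both lie in the closed cone $W^*$, and
$$w^{\mathsf T}(y^++y^-)\le\sum_{j\ge0}\kappa^j(1+\kappa)h(w)=\rho h(w).\qquad\square$$

The existence of small sets follows directly from Barvinok's work.

**Proposition 2.** *There is an approximation set with $O(p^2)$ solutions and ratio $3\max\{1,\kappa\}\sqrt{p+1}$.*

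*Proof.* By [6, Lemma 3.1], there is a set $Y_0\subseteq Y$ of at most $4(p+1)$ points with $\max_{y\in Y}|w^{\mathsf T}y|\le3\sqrt{p+1}\max_{y\in Y_0}|w^{\mathsf T}y|$ for all $w$. For each $y\in Y_0$, use (1) and (2) to choose $y'\in\operatorname{conv}Y$ with $y+\kappa y'\in W^*$. Let $S$ contain a solution with image $y$, and at most $p+2$ solutions whose images have $y'$ in their convex hull. Then $|w^{\mathsf T}y|\le\max\{1,\kappa\}h_S(w)$ for all $y\in Y_0$ and $w\in W$. $\square$

The next lemma removes exponentially small additive errors. As in the correctness proof of [16], it suffices to check the generators of the regions on which $h_S$ is linear.

**Lemma 3.** *One can compute a rational $\delta\in(0,1]$ of polynomial length with the following property. If $\emptyset\ne S\subseteq X_{\rm pol}$ and $\gamma>0$ satisfy*
$$\alpha h(w)\le\max\{\gamma h_S(w),\ \delta\|w\|_1\}\qquad\text{for all }w\in W,$$
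*then $S$ has ratio $\gamma/\alpha$.*

*Proof.* The cones $W_x=\{w\in W:w^{\mathsf T}f(x)=h_S(w)\}$ with $x\in S$ cover $W$. Each is generated by vectors whose encoding length has a polynomial bound independent of $S$. We can thus choose $\delta$ such that every generator $w$ satisfies $h(w)=0$ or $\alpha h(w)>\delta\|w\|_1$. In both cases $\alpha h(w)\le\gamma h_S(w)$, by (1) in the first case and by the hypothesis in the second. Since $h$ is sublinear and $h_S$ is linear on $W_x$, the inequality extends to $W_x$. $\square$

### 3.3 Linear Programming with the Oracle

**Definition 3.** A *covering system* consists of a rational polyhedron $P=\{\pi:H\pi\le b\}$ and finitely many pairs $(z_j,t_j)$ of rational linear maps. Here $z_j(\pi)\in\mathbb R^{p+1}$, $t_j(\pi)\in\mathbb R$, and $t_j\ge0$ on $P$. A point $\pi\in P$ is *covered by* a function $\phi\colon W\to\mathbb R$ if
$$w^{\mathsf T}z_j(\pi)\le t_j(\pi)\,\phi(w)\qquad\text{for all }j\text{ and all }w\in W.$$

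The following lemma uses the technique of approximate dual separation, as in Carr and Vempala [7].

**Lemma 4.** *In time polynomial in $L$ and the size of a covering system, one can either compute a non-empty $S\subseteq X_{\rm pol}$ and a point of $P$ covered by $h_S$, or correctly report that no point of $P$ is covered by $\alpha h$.*

*Proof.* By (2), a point covered by $h_S$ exists if and only if the linear system
$$H\pi\le b,\quad z_j(\pi)=\sum_{x\in S}\nu_{jx}f(x)-A^{\mathsf T}u^j,\quad t_j(\pi)=\sum_{x\in S}\nu_{jx},\quad\nu,u^j\ge0\tag{3}$$
is feasible. Let $\mathcal D(S)$ be the polyhedron of all $(\eta,(w^j,\beta_j)_j)$ with $\eta\ge0$, $b^{\mathsf T}\eta\le-1$, $w^j\in W$,
$$\eta^{\mathsf T}H\pi+\sum_j\bigl((w^j)^{\mathsf T}z_j(\pi)-\beta_jt_j(\pi)\bigr)=0\quad\text{identically in }\pi,\tag{4}$$
and $(w^j)^{\mathsf T}f(x)\le\beta_j$ for all $j$ and $x\in S$. By Farkas' lemma, (3) is feasible if and only if $\mathcal D(S)$ is empty.

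Start with $S=\{\mathsf{Alg}_\alpha(\lambda^0)\}$ and run the ellipsoid method for $\mathcal D(X_{\rm pol})$ with the following test. First check the constraints that involve no solution. If they hold, call the oracle on each $w^j$, add its answer $x$ to $S$, and check $(w^j)^{\mathsf T}f(x)\le\beta_j$. Return a violated constraint if one is found.

If some point passes the test, we stop. That point satisfies $\alpha h(w^j)\le\beta_j$ for all $j$. A point $\pi\in P$ covered by $\alpha h$ would then make the left side of (4) at most $-1$, so no such $\pi$ exists.

Otherwise, the method declares the polyhedron empty. Every answer it received is also a correct separation answer for $\mathcal D(S)$ with the final set $S$. Hence $\mathcal D(S)$ is empty, and we solve the system (3), which has polynomial size. $\square$

## 4 The Approximation Algorithm for Loss Ratios Below One

Let $\kappa<1$ and fix an integer $k\ge1$. The choice $k=1$ suffices for the bound $4\Gamma/\alpha$. Let $v(y)\in\mathbb R^D$, with $D=\binom{p+k}{k}$, list the monomials of degree $k$ in $y\in\mathbb R^{p+1}$. Define $c(w)\in\mathbb R^D$ by $(w^{\mathsf T}y)^k=c(w)^{\mathsf T}v(y)$. Then $\|c(w)\|_2\le\|c(w)\|_1=\|w\|_1^k$.

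We first describe the idea. Barvinok's construction uses a convex combination of the matrices $v(y)v(y)^{\mathsf T}$, $y\in Y$, with maximum determinant. To approach it by determinant ascent, as in Khachiyan's algorithm [14], one has to maximize a quadratic form in $v(y)$ over $Y$. The oracle cannot do this.

We therefore allow more matrices. By Lemma 1, images are combinations of the rows of $A$, and every row is non-negative on $W$. A product of $2k$ such combinations can be bounded one factor at a time, and each step needs only a linear condition of the kind handled by Lemma 4. The resulting relaxation is of Sherali–Adams type [19]. Related relaxations have been used to compute enclosing ellipsoids of explicitly given sets [15].

Take variables $u=(u^+,u^-)\in\mathbb R^{2(m+1)}$ and put
$$y(u)=A^{\mathsf T}(u^+-u^-),\qquad\hat y(u)=A^{\mathsf T}(u^++u^-).$$

**Definition 4.** The *moment system* is the following covering system. Its points are the linear functionals $\pi$ on polynomials in $u$ of degree at most $2k$ with $\pi[1]=1$ and $\pi[\mu]\ge0$ for every monomial $\mu$. For each monomial $\mu$ of degree less than $2k$, it has the three pairs
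$$\bigl(\pi[\mu\,\hat y(u)],\ \rho\,\pi[\mu]\bigr),\qquad\bigl(\pi[\mu\,y(u)],\ \pi[\mu]\bigr),\qquad\bigl(-\pi[\mu\,y(u)],\ \pi[\mu]\bigr).$$
Here $\pi$ acts entrywise on vectors and matrices. We put $V(\pi)=\pi\bigl[v(y(u))\,v(y(u))^{\mathsf T}\bigr]$.

For fixed $k$, this system has polynomial size.

**Lemma 5.**

(a) *If $\pi$ is covered by $h_S$ and $w\in W$, then $h_S(w)\ge0$,*
$$\pi\bigl[(w^{\mathsf T}\hat y(u))^j\bigr]\le(\rho h_S(w))^j\quad(0\le j\le2k),\qquad c(w)^{\mathsf T}V(\pi)c(w)\le\rho^{2k-1}h_S(w)^{2k}.$$

(b) *For all $y\in Y$ and $s\in[0,\alpha]$, some $\pi$ covered by $\alpha h$ has $V(\pi)=v(sy)v(sy)^{\mathsf T}$.*

*Proof.* (a) Consider the linear forms $\ell=w^{\mathsf T}y(u)$ and $\hat\ell=w^{\mathsf T}\hat y(u)$. Since $Aw\ge0$, the coefficients of $\hat\ell$ are the absolute values of those of $\ell$. By the multinomial theorem, the same holds for $\hat\ell^j$ and $\ell^j$.

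For monomials $\mu$ of degree less than $2k$, the covering conditions read
$$\pi[\mu\hat\ell]\le\rho h_S(w)\pi[\mu],\qquad|\pi[\mu\ell]|\le h_S(w)\pi[\mu].$$
The second, with $\mu=1$, gives $h_S(w)\ge0$. Summing the first with the coefficients of $\hat\ell^{j-1}$ gives $\pi[\hat\ell^j]\le\rho h_S(w)\pi[\hat\ell^{j-1}]$, and the first bound follows by induction. Writing $\ell^{2k-1}=\sum_\mu a_\mu\mu$, we obtain
$$c(w)^{\mathsf T}V(\pi)c(w)=\pi[\ell^{2k}]=\sum_\mu a_\mu\pi[\mu\ell]\le h_S(w)\,\pi[\hat\ell^{2k-1}]\le\rho^{2k-1}h_S(w)^{2k}.$$

(b) By Lemma 1, there is a $\bar u\ge0$ with $y(\bar u)=y$ and $w^{\mathsf T}\hat y(\bar u)\le\rho h(w)$ on $W$. By (1), also $|w^{\mathsf T}y|\le h(w)$ on $W$. Let $\pi$ be evaluation at $s\bar u$. $\square$

By Assumption 1(b), there is a vector $\bar w$ of polynomial length with $A\bar w\ge\mathbf 1$. Lemma 5(a) at $\bar w$ shows that $0\le\pi[\mu]\le(\rho h(\bar w))^{\deg\mu}$ whenever $\pi$ is covered by some $h_S$. We can thus compute an integer $U$ of polynomial length with $\|V(\pi)\|_2+1\le U$ for all such $\pi$. With $\delta$ from Lemma 3, put
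$$\delta_0=\frac{\delta^{2k}}{6D},\qquad\delta_1=\frac{(\delta_0/U)^D}{2D^2},\qquad\tau=\frac1{400D^3}.$$

> **Algorithm 1**
>
> 1. Set $S\gets\{\mathsf{Alg}_\alpha(\lambda^0)\}$ and $M\gets\delta_0I_D$.
> 2. Compute a rational matrix $B$ such that $G=BMB^{\mathsf T}$ is diagonal with diagonal entries in $[1,4]$.
> 3. Apply Lemma 4 to the moment system with the additional linear constraints
> $$\operatorname{tr}(M^{-1}V(\pi))=2D,\qquad|(BV(\pi)B^{\mathsf T})_{ij}|\le8D\quad\text{for all }i,j.\tag{5}$$
> 4. If it reports that no point is covered by $\alpha h$, return $S$.
> 5. Otherwise, let $(S',\pi)$ be its output. Obtain $\tilde V$ by rounding the entries of $V(\pi)$ down to multiples of $\delta_1$.
> 6. Set $S\gets S\cup S'$ and $M\gets(1-\tau)M+\tau\tilde V$, and go to Step 2.

Theorem 7 below shows that $M$ stays positive definite. Step 2 can then be done by symmetric Gaussian elimination, followed by scaling with powers of two. Note that $M^{-1}=B^{\mathsf T}G^{-1}B$ and $\|\tilde V-V(\pi)\|_F\le D\delta_1\le\delta_0$.

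**Theorem 6.** *The set returned by Algorithm 1 has ratio $\gamma_k/\alpha$, where*
$$\gamma_k=(3D)^{1/(2k)}\rho^{1-1/(2k)}.$$
*In particular, $\gamma_1=\sqrt{3(p+1)(1+\kappa)/(1-\kappa)}$.*

*Proof.* The final $M$ is a convex combination of $\delta_0I_D$ and the matrices $\tilde V$. Lemma 5(a) therefore gives, for all $w\in W$,
$$c(w)^{\mathsf T}Mc(w)\le\rho^{2k-1}\max\{h_S(w),0\}^{2k}+\delta_0\|w\|_1^{2k}.\tag{6}$$

We claim that $v(\alpha y)^{\mathsf T}M^{-1}v(\alpha y)\le2D$ for all $y\in Y$. Otherwise, there is an $s\in(0,\alpha)$ such that $v=v(sy)$ satisfies $v^{\mathsf T}M^{-1}v=2D$. Then $\|Bv\|_2^2\le8D$. The point from Lemma 5(b) thus satisfies (5) and is covered by $\alpha h$. This contradicts the report in Step 4.

Now let $w\in W$ and choose $y\in Y$ with $w^{\mathsf T}y=h(w)$. By the claim and the Cauchy–Schwarz inequality,
$$(\alpha h(w))^{2k}=\bigl(c(w)^{\mathsf T}v(\alpha y)\bigr)^2\le2D\,c(w)^{\mathsf T}Mc(w).$$
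Insert (6) and use $2(a+b)\le\max\{3a,6b\}$ for $a,b\ge0$. This yields $\alpha h(w)\le\max\{\gamma_kh_S(w),\delta\|w\|_1\}$, and Lemma 3 applies. $\square$

### 4.1 The Running Time

The matrices $V(\pi)$ need not be positive semidefinite. The entry bounds in (5) ensure that the determinant grows nonetheless.

**Theorem 7.** *For fixed $k$, the matrix $M$ remains positive definite and Algorithm 1 runs in polynomial time.*

*Proof.* By the choice of $U$, we always have $\|M\|_2\le U$. Assume inductively that $M$ is positive definite with $\det M\ge\delta_0^D$. Then $\|M^{-1}\|_2\le(U/\delta_0)^D$.

Put $C=G^{-1/2}B$, so that $CMC^{\mathsf T}=I$ and $C^{\mathsf T}C=M^{-1}$. By (5), the matrix $CV(\pi)C^{\mathsf T}$ has trace $2D$ and Frobenius norm at most $8D^2$. The rounding changes it by at most $\|M^{-1}\|_2D\delta_1\le1/(2D)$ in Frobenius norm. Hence the symmetric matrix $\Delta=C\tilde VC^{\mathsf T}-I$ satisfies
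$$\operatorname{tr}\Delta\ge D/2,\qquad\|\Delta\|_F\le10D^2.$$
The updated matrix $M'$ satisfies $CM'C^{\mathsf T}=I+\tau\Delta$. Since $\|\tau\Delta\|_2\le1/2$, it is positive definite. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\ln\frac{\det M'}{\det M}\ge\frac{\tau D}2-100\tau^2D^4=\frac1{1600D^2}.$$
This completes the induction. As $\det M\le U^D$, there are at most $1600D^3\ln(U/\delta_0)$ updates.

After $j$ updates, a common denominator of the entries of $M$ is $(400D^3)^j$ times the denominators of $\delta_0$ and $\delta_1$. So $M$, $B$ and the input to Lemma 4 have polynomial length throughout. $\square$

### 4.2 The Non-Negative Case

**Corollary 8.** *Let $\kappa=0$. For every fixed $\varepsilon>0$, an approximation set with ratio $(1+\varepsilon\sqrt p)/\alpha$ can be computed in polynomial time.*

*Proof.* Put $x=\sqrt{p/k}$ and $\bar x=\min\{1,x\}$. We have $D\le(1+p/k)^k(1+k/p)^p$, as well as $x^2\ln(1+x^{-2})\le\bar x$ and $1/k\le\bar x$. Since $\rho=1$,
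$$\gamma_k\le\sqrt{1+x^2}\,(3e)^{\bar x/2}\le(1+x)\,3^{\bar x}\le(1+x)(1+2\bar x)\le1+5x.$$
Take $k=\lceil25/\varepsilon^2\rceil$. $\square$

## 5 Loss Ratios of at Least One

For $\kappa\ge1$, the series in Lemma 1 need not converge. We use the exchange algorithm for barycentric spanners [2] instead. Lemma 4 makes it applicable although the oracle is approximate and accepts only directions in $W$.

**Theorem 9.** *For $\kappa\ge1$, an approximation set with ratio $2\kappa(p+1)/\alpha$ can be computed in polynomial time.*

*Proof.* Put $\delta'=\delta/(2\kappa(p+1))$. We maintain a set $S$ and an invertible matrix $B$ whose columns $b^1,\dots,b^{p+1}$ satisfy
$$|w^{\mathsf T}b^i|\le\max\{h_S(w),\delta'\|w\|_1\}\qquad\text{for all }w\in W.\tag{7}$$
Initially, $B=\delta'I$ and $S=\{\mathsf{Alg}_\alpha(\lambda^0)\}$.

For each $i$, apply Lemma 4 to the polyhedron $\{(z,t):t=1,\ (B^{-1}z)_i\ge2\}$ with the pairs $(z,t)$ and $(-z,t)$. If a set $S'$ is returned, maximize $(B^{-1}z)_i$ subject to $\pm z\in\operatorname{conv}f(S')-W^*$. The feasible region is bounded, because $|w^{\mathsf T}z|\le h(w)$ on the full-dimensional cone $W$. The optimal value is at least $2$.

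Written in the non-negative coefficients of the two representations, this linear program has $p+3$ equations. A basic optimal solution thus gives a vector $z$ whose length has a polynomial bound independent of $B$ and $S'$. Replace $b^i$ by $z$, add $S'$ to $S$, and start over. This preserves (7) and at least doubles $|\det B|$, so there are polynomially many replacements.

At the end, Lemma 4 reports for every $i$ that no point is covered by $\alpha h$. For $y\in Y$, the vectors $z=\pm\alpha y/\kappa$ satisfy $|w^{\mathsf T}z|\le\alpha h(w)$ on $W$ by (1). Hence $\|B^{-1}z\|_\infty<2$. Together with (7), this gives $\alpha h(w)\le\max\{2\kappa(p+1)h_S(w),\delta\|w\|_1\}$, and Lemma 3 applies. $\square$

**Corollary 10.** *For every $\kappa\ge0$, an approximation set with ratio $4\Gamma(p,\kappa)/\alpha$ can be computed in deterministic polynomial time.*

*Proof.* If $\kappa\le1-1/p$, use Theorems 6 and 7 with $k=1$, noting that $\gamma_1\le\sqrt{12p/(1-\kappa)}$. Otherwise, use Theorem 9 with $\max\{1,\kappa\}$ in place of $\kappa$. $\square$

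## 6 Lower Bounds for Oracle Algorithms

An *oracle algorithm* receives $\Lambda$, $\kappa$ and $L$, learns about solutions and their images only from oracle answers, and outputs some of the solutions it has received. It may use randomness and unlimited computation. The algorithms above and the one in [16] are of this type.

**Theorem 11.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge0$ be rational, $p\ge2^{20}$, and $p\le N\le2^{c_0\sqrt p}$. For every oracle algorithm that makes at most $N$ calls, there is an instance with $\Lambda=\mathbb R^p_{\ge0}$, loss ratio at most $\kappa$ and an exact oracle on which, with probability at least $2/3$, the output does not have ratio*
$$c_0\,\Gamma(p,\kappa)\,\frac{\log(2p/R)}{\log N}.$$
*The bound $L$ is polynomial in $p$ and the encoding length of $\kappa$.*

The rest of this section proves the theorem. We plant two solutions that are unlikely to be optimal for any query, as is usual in lower bounds for convex bodies and set functions [4, 9, 20]. Their supports are graphs of polynomials, as in the designs of Nisan and Wigderson [17]. Random signs make the planted solutions nearly invisible, and a small positive offset keeps their losses within the ratio $\kappa$.

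We first fix the sizes. Let $r=\lceil2^{-20}R\rceil$, so that $r\le R$ and $r\le2^{-19}p$. Let $s$ be the largest power of two with $3s^{16}r\le p$; then $s\ge2$. Put $q=s^8$, and let $\ell$ be the least integer with $s^\ell\ge24N$. By maximality of $s$, we have $3(2s)^{16}r>p$. This implies $s^{35}\ge2p/R$ and
$$qr\ge2^{-9}\sqrt{pr}\ge2^{-19}\sqrt{pR},\qquad\ell\le\frac{3\log N}{\log s}\le\frac{105\log N}{\log(2p/R)}.\tag{8}$$
If $c_0$ is small enough, the bound on $N$ also gives $qr\ge18\ell$.

Let $I=\{1,\dots,r\}\times\mathbb F_q^2$ and $n=|I|=q^2r$. Polynomials $\psi_1,\dots,\psi_r$ over $\mathbb F_q$ of degree less than $\ell$ define the set
$$\{(j,t,\psi_j(t)):1\le j\le r,\ t\in\mathbb F_q\}\subseteq I$$
of cardinality $qr$. Let $\mathcal T$ be the family of these sets. Draw $T\in\mathcal T$ by choosing the polynomials independently and uniformly. Let $\sigma\in\{0,\pm1\}^I$ have independent uniform signs on $T$ and vanish elsewhere. We write $a(T)=\sum_{i\in T}a_i$. The following estimates are proved in the appendix.

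**Lemma 12.**

(a) *For fixed $g\in\mathbb R^I$, with probability at least $1-4s^{-\ell}$,*
$$|g^{\mathsf T}\sigma|\le\ell\|g\|_\infty+\tfrac{\sqrt\ell}s\|g\|_2.$$

(b) *For fixed $T'\in\mathcal T$ and $z\in\mathbb R^I$ with $\|z\|_2\le2\sqrt\ell/s$, with probability at least $1-4s^{-\ell}$,*
$$z^{\mathsf T}\sigma+\tfrac1r|z|(T)+\tfrac1r|T\cap T'|\le8\ell.$$

**The instances.** The parameters are $\lambda^+,\lambda^-\in\mathbb R^I_{\ge0}$ and $\mu\ge0$. These are $2n+1\le p$ parameters, and the remaining ones get zero coefficients. Put
$$g=\lambda^+-\lambda^-,\qquad a=\lambda^++\lambda^-,\qquad\beta=\max\{0,(\kappa-1)/2\},$$
and note that $|g|\le a$.

Let $Z$ consist of the points of $(ns)^{-1}\mathbb Z^I$ with Euclidean norm at most $2\sqrt\ell/s$. For $g\ne0$, rounding $\frac{3\sqrt\ell}{2s}g/\|g\|_2$ to this grid moves it by at most $1/(2s)$. Therefore,
$$\max_{z\in Z}g^{\mathsf T}z\ge\tfrac{\sqrt\ell}s\|g\|_2.\tag{9}$$

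The base instance $\Pi_0$ has a solution $x^0$ with value $\mu$. For each $(z,T',i)\in Z\times\mathcal T\times I$, it also has a solution with value
$$g^{\mathsf T}z+\tfrac1ra^{\mathsf T}|z|+\tfrac1ra(T')+\ell a_i-\beta\mu.$$
The instance $\Pi_\sigma$ has two further solutions $x^\pm$ with values
$$\pm g^{\mathsf T}\sigma+\tfrac1ra(T)-\beta\mu.$$
The fixed cost $\beta\mu$ and the fallback solution $x^0$ matter only for $\kappa>1$. They are modelled on the construction in [16, Section 6]. All solutions and images have polynomial encoding length.

**Lemma 13.** *The instances $\Pi_0$ and $\Pi_\sigma$ have loss ratio at most $\kappa$.*

*Proof.* Omit $x^0$ and the term $-\beta\mu$, and let $\Phi$ be the largest remaining value. Since $Z=-Z$ and $|g|\le a$, the values come in pairs $e\pm o$ with $0\le o\le re$. Thus $\Phi\ge0$ and
$$o-e\le\tfrac{r-1}{r+1}(o+e)\le\tfrac{r-1}{r+1}\Phi.$$
If $\kappa<1$, then $\beta=0$ and $\frac{r-1}{r+1}\le1-\frac1r\le\kappa$, which proves the claim. If $\kappa\ge1$, then $F^*=\max\{\Phi-\beta\mu,\mu\}$, and every value is at least
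$$-\Phi-\beta\mu=-(\Phi-\beta\mu)-2\beta\mu\ge-(1+2\beta)F^*=-\kappa F^*.\qquad\square$$

*Proof of Theorem 11.* Fix an exact oracle for $\Pi_0$. The exact oracle for $\Pi_\sigma$ gives the same answer whenever that answer is still optimal. Fix the random choices of the algorithm and run it on $\Pi_0$. This determines at most $N$ queries and at most $N$ output solutions, all independent of $\sigma$.

Apply Lemma 12(a) to every query, and Lemma 12(b) to every output solution other than $x^0$. All these estimates hold simultaneously with probability at least $1-8Ns^{-\ell}\ge2/3$. Suppose that they do.

For a query, choose $z$ according to (9), $T'=T$, and $i$ with $a_i=\|a\|_\infty$. This solution of $\Pi_0$ has value at least
$$\tfrac{\sqrt\ell}s\|g\|_2+\ell\|g\|_\infty+\tfrac1ra(T)-\beta\mu,$$
which is at least the value of $x^+$ and of $x^-$. The run on $\Pi_\sigma$ is thus identical to the run on $\Pi_0$.

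Now let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of $\sigma$, and let $\mu=9\ell/(1+\beta)$. Then $g=\sigma$, and $a$ is the indicator vector of $T$. Every output solution has value at most $9\ell-\beta\mu=\mu$. The value of $x^+$ is at least $qr-9\ell\ge qr/2$. Hence the output has no ratio smaller than
$$\frac{(1+\beta)\,qr}{18\ell}.$$
By (8) and $1+\beta\ge\max\{1,\kappa\}/2$, this exceeds the bound in the theorem when $c_0$ is small enough.

Averaging over the random choices of the algorithm gives one fixed $\sigma$ for which it fails with probability at least $2/3$. $\square$

## 7 Conclusion

Unlike parametric minimization, parametric maximization remains approximable when the number of parameters is part of the input. Under the sign assumption of [16], the best ratio for polynomial-time oracle algorithms is of order $\sqrt p$. Arbitrary polyhedral parameter sets cost no more than the orthant in this respect, and losses up to a fixed fraction $\kappa<1$ of the optimum cost only a constant factor. As $\kappa$ approaches $1$, the ratio grows like $\sqrt{p/(1-\kappa)}$ until it is nearly linear in $p$, although sets with ratio $O(\sqrt p)$ still exist.

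Two questions remain open. The first is the logarithmic gap for $1-\kappa\le p^{-1+o(1)}$. The second concerns the description of $\Lambda$. Algorithm 1 uses its inequalities explicitly, and we do not know whether the ratio $O(\sqrt p)$ can be achieved for $\kappa=0$ when $\Lambda$ is given only by a separation oracle.

## Appendix A: Supplementary Proof for Section 6

*Proof of Lemma 12.* A uniformly random polynomial of degree less than $\ell$ has independent uniform values at any set of at most $\ell$ distinct arguments. Hence any $j\le\ell$ distinct elements of $I$ all lie in $T$ with probability at most $q^{-j}$.

For a vector $b\ge0$, expand $b(T)^\ell$ and sum over the indices one at a time, distinguishing new indices from repeated ones. This gives $\mathbb E[b(T)^\ell]\le(\|b\|_1/q+\ell\|b\|_\infty)^\ell$. By Markov's inequality,
$$\Pr\bigl[b(T)>s(\|b\|_1/q+\ell\|b\|_\infty)\bigr]\le s^{-\ell}.\tag{10}$$
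For every vector $b$, Hoeffding's inequality conditional on $T$ gives
$$\Pr\Bigl[(b^{\mathsf T}\sigma)^2>\ell s\sum_{i\in T}b_i^2\Bigr]\le2e^{-\ell s/2}\le2s^{-\ell}.\tag{11}$$

(a) Let $J=\{i:g_i^2>\|g\|_2^2/(\ell s^5)\}$, so that $|J|\le\ell s^5$. Then
$$\Pr[|T\cap J|\ge\ell]\le\binom{|J|}{\ell}q^{-\ell}\le(es^{-3})^\ell\le s^{-\ell}.$$
Outside this event, $J$ contributes at most $\ell\|g\|_\infty$ to $|g^{\mathsf T}\sigma|$.

Apply (10) to the squares of the entries outside $J$. Except with probability $s^{-\ell}$,
$$\sum_{i\in T\setminus J}g_i^2\le s(s^{-8}+s^{-5})\|g\|_2^2\le s^{-3}\|g\|_2^2.$$
By (11), these entries then contribute at most $\sqrt\ell\,\|g\|_2/s$, except with a further probability of $2s^{-\ell}$.

(b) By (11), we have $z^{\mathsf T}\sigma\le\sqrt{\ell s}\,\|z\|_2\le2\ell$, except with probability $2s^{-\ell}$.

The entries with $|z_i|>\|z\|_2/\sqrt\ell$ have absolute sum at most $\sqrt\ell\,\|z\|_2\le\ell$. Apply (10) to the absolute values of the other entries, and use $\|z\|_1\le q\sqrt r\,\|z\|_2$. Except with probability $s^{-\ell}$,
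$$|z|(T)\le\ell+s(\sqrt r+\sqrt\ell)\|z\|_2\le\ell+2\sqrt{\ell r}+2\ell\le5\ell r.$$

Finally, fix polynomials that define $T'$. Each of the $r$ random polynomials differs from its counterpart, except with total probability at most $rq^{-\ell}$. This is at most $s^{-\ell}$ because $r\le N\le s^\ell$. Distinct polynomials of degree less than $\ell$ agree at fewer than $\ell$ arguments, so $|T\cap T'|\le\ell r$.

The three terms in (b) thus sum to at most $2\ell+5\ell+\ell=8\ell$, except with probability $4s^{-\ell}$. $\square$
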